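\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\SUBEXP}{\mathrm{SUBEXP}}

\begin{document}

\title{Rectilinear Steiner trees with length restrictions:
no PTAS in dimension four unless NP has subexponential algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\textbf{Keywords:} rectilinear Steiner trees, length restrictions, rectilinear
Steiner arborescences, approximation schemes, hardness of approximation

\begin{abstract}
We study shortest rectilinear Steiner trees in which the path from the root to
each terminal obeys a given length restriction. Without restrictions the problem
has a polynomial time approximation scheme (PTAS) in every fixed dimension. With
restrictions and a prescribed topology it is a linear program.

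We prove that with restrictions and free topology there is no PTAS in any fixed
dimension $D\geq 4$, unless all problems in NP can be solved in time
$2^{O(n^\gamma)}$ for every $\gamma>0$. This holds already for the rectilinear
Steiner arborescence problem, which has a PTAS in the plane. Under the
Exponential Time Hypothesis there is a constant $c>0$ such that, for $D\geq4$ and
every sufficiently small fixed $\varepsilon>0$, the ratio $1+\varepsilon$ cannot
be achieved in time $2^{(\log n)^{c\log(1/\varepsilon)}}$.
\end{abstract}

\section{Introduction}

An instance of the {\sc Rectilinear Steiner Tree Problem With Length
Restrictions} in dimension $D$ consists of a finite set
$T\subseteq\mathbb{Z}^D$ of terminals, a \emph{root} $r\in T$ and a number
$l_t\geq\|t-r\|_1$ for every $t\in T$. A solution is a tree $S$ with
$T\subseteq V(S)$, its \emph{topology}, together with an embedding
$\pi:V(S)\to\mathbb{R}^D$ that fixes the terminals and satisfies
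\begin{equation}
 \sum_{\{v,w\}\in E_S[r,t]}\|\pi(v)-\pi(w)\|_1\leq l_t
 \qquad\text{for all }t\in T.
\end{equation}
Here $E_S[r,t]$ is the edge set of the $r$-$t$ path in $S$. We minimize the
length
\begin{equation}
 \sum_{\{v,w\}\in E(S)}\|\pi(v)-\pi(w)\|_1 .
\end{equation}
We always put the root at the origin. If $l_t=\|t\|_1$ for all $t$, then every
terminal has to be reached on a shortest path. This case is the
{\sc Rectilinear Steiner Arborescence Problem}, and we write $\OPT(T)$ for its
optimum. The letter $n$ denotes the encoding length of an instance. Algorithms
are deterministic and logarithms have base $2$.

The problem has its origin in chip design, where path lengths model signal
delays and the total length models power consumption \cite{BHMRV}.
Ma{\ss}berg \cite{Mas} studied it in the plane for a given topology. He proved
that integral instances have half-integral optimal embeddings and found one by a
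combinatorial polynomial time algorithm. For a given topology the problem is a
linear program in every dimension. What remains is the choice of the topology.

This choice is NP-hard in the plane, both without restrictions \cite{GJ} and for
arborescences \cite{SS}. Without restrictions, however, Arora \cite{Aro} gave a
polynomial time approximation scheme (PTAS) for every fixed dimension; see
\cite{KNW} for a faster one. Inapproximability results for that problem therefore
need a growing dimension \cite{Tre,FGK}. For arborescences in the plane, Rao et
al.\ \cite{RSHS} gave a $2$-approximation and Lu and Ruan \cite{LR} a PTAS.
Das et al.\ \cite{DGKKSW} need three-dimensional arborescences as a subroutine
and compute them through the directed Steiner tree problem. For more general
restrictions there are bicriteria algorithms, which may exceed the restrictions,
in metric spaces \cite{HR} and in Euclidean spaces of fixed dimension
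\cite{LSTTZ}. The closest lower bound in fixed dimension is due to Mu\~noz,
Seibert and Unger \cite{MSU}. They exclude a PTAS, unless $\mathrm{P}=\NP$, for
three-dimensional networks that contain a shortest path between \emph{every
pair} of terminals. For a single root we know of no earlier result that excludes
a PTAS in a fixed dimension.

One might expect that the schemes of \cite{Aro} and \cite{LR} have a common
generalization to every fixed dimension. We show that they do not, unless
$\NP\subseteq\SUBEXP:=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. With this
proviso the arborescence problem, and hence the problem with length restrictions,
has no PTAS in any fixed dimension $D\geq4$. Under the Exponential Time
Hypothesis (ETH), for a constant $c>0$ and all sufficiently small $\varepsilon$,
even time $2^{(\log n)^{c\log(1/\varepsilon)}}$ does not suffice for the ratio
$1+\varepsilon$ in these dimensions (Corollary \ref{cor:main}).

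We reduce from vertex cover. Two of the four coordinates serve as a drawing
plane. The other two vary over so short a range that moving in them is almost
free. They encode an interval, the \emph{label}, which can only shrink along a
shortest path. Paths with disjoint labels cannot replace each other, however
close they run. Given $N$ disjoint labels, it is not hard to draw a vertex cover
instance on $N$ vertices. The difficulty is that a single additional path whose
label contains all $N$ labels destroys this gadget, at about a $1/N$ fraction of
its cost. Cheap repairs of this kind are what geometric approximation schemes
rely on.

Our main construction makes such paths expensive. We take $N=q^h$ for a constant
$q$ and refine the labels in $h$ rounds. In each round we scatter many small
copies of the remaining construction along paths that every solution has to
contain, so that a coarse label would have to accompany all of these paths. If
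each round had paths of its own, the gadgets would make up a vanishing share of
the total length. We therefore let the same paths work for many rounds at once.
This needs a nesting of depth up to $8^h$, which for large $q$ is a small power of
$N$. The resulting instance has subexponential size.

Labels play a role similar to the priorities in the priority Steiner tree
problem, whose hardness proof by Chuzhoy et al.\ \cite{CGNS} also uses many
copies of a covering instance. Reductions of subexponential size have been used
before to rule out approximation schemes, for example for free games \cite{AIM}.

In Section \ref{sec:labels} we introduce labels and the vertex cover gadget.
Section \ref{sec:bundles} describes the nesting. In Section \ref{sec:main} we
show that coarse labels never pay off, which determines the optimum up to a small
error. Section \ref{sec:reduction} derives the lower bounds.

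\section{Wires and Labels}
\label{sec:labels}

From now on we consider arborescences for terminals in $\mathbb{N}^4$, where
$0\in\mathbb{N}$. A finite set $X\subseteq\mathbb{N}^4$ is \emph{rooted} if
$0\in X$ and every other $p\in X$ has a \emph{predecessor} in $X$, that is, a point
obtained from $p$ by decreasing one coordinate by $1$. We fix one predecessor
for each point. Following predecessors gives the \emph{root path} of $p$, which we
direct from $0$ to $p$.

\begin{lemma}\label{lem:lattice}
For every finite $T\subseteq\mathbb{N}^4$ with $0\in T$ we have
\[\OPT(T)=\min\{|X|-1:\ X\supseteq T\text{ is rooted}\}.\]
\end{lemma}
\begin{proof}
Joining every point of a rooted set $X\supseteq T$ to its predecessor gives a
solution of length $|X|-1$. Conversely, take a solution all of whose leaves are
terminals. No coordinate decreases along an edge directed away from the root.
Choose $\theta\in[0,1)$ uniformly at random and replace every coordinate $a$ of
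every vertex by $\lfloor a+\theta\rfloor$. This fixes the terminals, keeps the
edges monotone and preserves the length in expectation. Fix a $\theta$ for which
the length does not increase, and replace each edge by a monotone lattice path.
The points of these paths form a rooted set $X\supseteq T$, and $|X|-1$ is at most
the length of the solution. \qed
\end{proof}

Until the end of Section \ref{sec:main} we fix a power of two $q\geq64$ and an
integer $h\geq2$, and we set
\begin{equation}
 Q=\{0,\dots,q-1\},\quad N=q^h,\quad G=8^h,\quad Z=3N^G,\quad P=N^{G+2}.
\end{equation}
Elements of $Q^j$ are written as words, and $u[j]$ is the prefix of $u$ of length
$j$. We also fix a graph $H$ with vertex set $Q^h$ and maximum degree at most $3$.
Its edges are numbered $1,\dots,m$, where $m\leq 3N/2$. The minimum size of a
vertex cover of $H$ is denoted by $\tau$.

A point $p=(x,y,\alpha,\beta)\in\mathbb{N}^4$ has the \emph{position} $(x,y)$ and
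the \emph{label}
\begin{equation}
 K(p)=\{k\in\mathbb{Z}:\ \alpha\leq k<Z-\beta\}.
\end{equation}
We say that $p$ lies in a subset of the plane if its position does. A nonempty
interval $K\subseteq\{0,\dots,Z-1\}$ determines $\alpha$ and $\beta$, and we write
$(x,y,K)$ for the corresponding point. A monotone lattice path starting at
$(x,y,K)$ can go right or up without changing its label. Without changing its
position, it can \emph{narrow} its label to any nonempty subinterval in at most
$Z$ steps, and it can reach $(x,y,Z,Z)$ in at most $2Z$ steps.

\begin{proposition}\label{prop:cross}
Let $p$ be a point of a rooted set, with position $(x,y)$. The label of every point
on its root path contains $K(p)$. Let $x_0\leq x$ and $0<y_0\leq y$ be integers.
Then the points of the root path that lie in $[x_0,x]\times[y_0,y]$ take every
integer first coordinate in $[x_0,x]$ or every integer second coordinate in
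$[y_0,y]$.
\end{proposition}
\begin{proof}
All four coordinates are nondecreasing along the path. This gives the first claim.
The path starts outside the rectangle, enters it on its left or lower side, and
stays in it until it reaches $p$. \qed
\end{proof}

Our instance is assembled from \emph{pieces}. A piece $C$ has a \emph{level}
$j\in\{0,\dots,h\}$, a square \emph{box} in the plane, and pairwise disjoint
nonempty intervals $I_w=I_w(C)$ for $w\in Q^j$, called its \emph{inputs}. We
describe a piece in local coordinates in which the lower left corner of its box is
$(0,0)$. The points $(0,0,I_w)$ are its \emph{input points}. The piece also has
\emph{wires}. These are monotone lattice paths in its box, each starting at an
input point or on an earlier wire.

The points of all wires of all pieces form the \emph{skeleton} $F$. All of them
will be terminals. For a rooted set $X\supseteq F$ we call the points of
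$X\setminus F$ \emph{extra}. A word $w\in Q^j$ is \emph{spoiled at $C$}, with
respect to $X$, if some point of $X$ in the box of $C$ has a label that meets both
$I_w(C)$ and another input of $C$.

There are two kinds of pieces. The first one encodes $H$. Let $\ell\geq N^{G+5}$
be a power of two. A \emph{core of size $\ell$} has level $h$ and box
$[0,3\ell)^2$. Thus it has one input $I_v$ for each vertex $v$ of $H$. We choose
pairwise disjoint nonempty intervals $I_{v,e}\subseteq I_v$ for the edges $e$ at
$v$, and we set $y_e=\ell+eP\leq2\ell$. The core has the following wires (see
Figure \ref{fig:core}).
\begin{itemize}
\item For each vertex $v$, a \emph{ground wire} goes right from $(0,0,I_v)$ to
$(2\ell,0,I_v)$.
\item For each vertex $v$ and edge $e$ at $v$, a \emph{branch wire} starts at
$(0,0,I_v)$, narrows to $I_{v,e}$, goes up to height $y_e$ and then goes right to
$(\ell,y_e,I_{v,e})$.
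\end{itemize}
The core also has \emph{demands}, which are terminals outside the skeleton. They
are the \emph{sinks} $(2\ell,y_e,I_{v,e})$ for all incident pairs $v,e$ and the
\emph{posts} $(\ell+iP,y_e,Z,Z)$ for all edges $e$ and $1\leq i\leq\ell/P$.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=0.8]
 \draw[very thick] (0,3.2) -- (0,0) -- (6,0);
 \foreach \y in {2.4,2.8,3.2}{
  \draw[very thick] (0,\y) -- (3,\y);
  \draw[dashed] (3,\y) -- (6,\y);
  \foreach \x in {3.5,4,4.5,5,5.5}{\draw[fill=white] (\x,\y) circle (1.6pt);}
  \node[draw,fill=black,inner sep=1.6pt] at (6,\y) {};
 }
 \draw[dashed] (6,0) -- (6,3.2);
 \node[below] at (3,0) {\footnotesize ground wires};
 \node[above] at (1.5,3.25) {\footnotesize branch wires};
 \node[above] at (4.5,3.2) {\footnotesize posts};
 \node[right] at (6.1,2.8) {\footnotesize sinks};
\end{tikzpicture}
\caption{The positions in a core, not to scale. The intended solution adds one
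horizontal path for each edge and one vertical path for each vertex of a vertex
cover (dashed).}
\label{fig:core}
\end{center}
\end{figure}

\begin{lemma}\label{lem:core}
Suppose that $F$ is rooted and that its points in the box of a core $C$ of size
$\ell$ are exactly those of the wires of $C$.
\begin{itemize}
\item[(i)] Adding at most $\ell(m+\tau+1)$ points to $F$ yields a rooted set that
contains the demands of $C$.
\item[(ii)] Let $X\supseteq F$ be a rooted set that contains the demands of $C$,
and let $k$ be the number of vertices of $H$ spoiled at $C$. Then the box of $C$
contains at least $\ell(m+\tau-k)$ extra points.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix a minimum vertex cover. For each edge $e$ choose an end $v$, outside the
cover if possible. Extend the branch wire of $v,e$ by $\ell$ steps to its sink, and
connect each post of $e$ to this extension in at most $2Z$ steps. For each $v$ in
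the cover, extend its ground wire upwards by $\ell+mP$ steps and narrow from there
to each sink of $v$. Now all demands are reached. The number of added points is at
most
\[
 \ell(m+\tau)+2Zm\ell/P+NmP+2mZ\ \leq\ \ell(m+\tau)+12\ell/N .
\]

(ii) The \emph{lane} of the edge $e$ is $(\ell,2\ell]\times(y_e-P,y_e]$. The lanes
are pairwise disjoint and contain no point of $F$. Each lane consists of $\ell/P$
disjoint squares of side $P$, each with a post at its upper right corner. By
Proposition \ref{prop:cross} each square contains $P$ points of $X$. So every lane
contains at least $\ell$ extra points.

Consider the sink of $v,e$. Let $p$ be the last point on its root path that belongs
to $F$ or lies outside the box. Call the sink \emph{direct} if both local
coordinates of the position of $p$ are positive. In this case $p$ lies in the box,
belongs to $F$ and has a label containing $I_{v,e}$. Hence $p$ is on the horizontal
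part of the branch wire of $v,e$, and the root path has at least $\ell$ points in
the lane of $e$. If the sink is not direct, the points after $p$ take every first
coordinate in $\{1,\dots,\ell\}$ or every second coordinate in $\{1,\dots,\ell\}$.
Then the root path has at least $\ell$ extra points in the box and outside all
lanes.

The root paths of sinks of two distinct unspoiled vertices have no common point in
the box, since the label of such a point would meet both inputs. Let $V_1$ be the
set of unspoiled vertices with a sink that is not direct. Let $E_1$ be the set of
edges whose two ends are unspoiled and not in $V_1$. The lane of an edge in $E_1$
contains at least $2\ell$ extra points, and there are at least $\ell|V_1|$ extra
points in the box outside the lanes. Altogether the box contains at least
$\ell(m+|E_1|+|V_1|)$ extra points. The spoiled vertices, $V_1$ and one end of each
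edge in $E_1$ form a vertex cover. Therefore $|E_1|+|V_1|\geq\tau-k$. \qed
\end{proof}

\section{Nesting Bundles}
\label{sec:bundles}

The second kind of piece refines labels and hands them on to smaller pieces.
Let $L\geq N^{G+h+7}$ be a power of two. A \emph{bundle of length $L$} has a level
$a\leq h-1$ and the box $[0,2L)^2$. Its \emph{spacings} and \emph{heights} are
\begin{equation}
 \rho_j=LN^{j-h}\quad(0\leq j\leq h),\qquad
 y(u)=L+\sum_{i=1}^h u_i\rho_{i-1}\quad(u\in Q^h).
\end{equation}
Since $N\geq q^2\geq64q$, we have for all $u\in Q^h$ and $1\leq j\leq h$
\begin{equation}\label{eq:digits}
 \sum_{i=1}^j u_i\rho_{i-1}<q\rho_{j-1}\leq\rho_j/64 .
\end{equation}
We split each input $I_w$ into $q^{h-a}$ intervals of equal size. They are named
$J_u$, where $u$ runs through the words in $Q^h$ with $u[a]=w$. For each $u$ the
bundle has a wire called \emph{line $u$}. It starts at $(0,0,I_{u[a]})$, narrows to
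$J_u$, goes up to height $y(u)$ and then goes right to $(L,y(u),J_u)$.

So lines with a common prefix of length $a$ share an input, whereas lines with a
long common suffix run close to each other. The construction depends on these two
groupings being opposite.

For $1\leq j\leq h$, a \emph{slot of level $j$} is given by a suffix
$z\in Q^{h-j}$ and an integer $0\leq i<L/\rho_j$. Its \emph{anchor} and its
\emph{window} are
\begin{align*}
 (\xi,\eta)&=\bigl((i+\tfrac12)\rho_j,\ y(0^jz)+q\rho_{j-1}\bigr),\\
 W&=[\xi-\rho_j/2,\,\xi+\rho_j/2)\times[\eta-\rho_j/2,\,\eta+\rho_j/2).
\end{align*}
There are $q^{h-j}L/\rho_j$ slots of level $j$, and so exactly one of level $h$.
To \emph{fill} a slot, we place a piece of level $j$, a \emph{child} of the bundle,
with the lower left corner of its box at the anchor. Its inputs are $I_w=J_{wz}$
for $w\in Q^j$. For each $w$ we add a \emph{connector} that goes up from the point
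$(\xi,y(wz),J_{wz})$ of line $wz$ to the corresponding input point. Connectors count
as wires of the parent bundle. By (\ref{eq:digits}) they have length at most
$q\rho_{j-1}$ and lie in $W$. We only use children whose boxes have side length
\begin{equation}\label{eq:small}
 \text{at most }4q^{j-h}\rho_j\ \text{ if }j<h,\qquad
 \text{at most }\rho_h/16\ \text{ if }j=h .
\end{equation}
In both cases the side is at most $\rho_j/16$, so the box lies in $W$. Figure
\ref{fig:bundle} shows the arrangement. The \emph{yard} of a bundle is its box
without the boxes of its children. For a child $C$ of level $j$ we write $\rho(C)$
for the spacing $\rho_j$ of its parent.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=0.9]
 \draw[thick] (0,-0.6) -- (0,1.15);
 \foreach \y in {0,0.15,1,1.15}{\draw[thick] (0,\y) -- (8,\y);}
 \foreach \y in {0,1}{
  \foreach \x in {0.5,1.5,2.5,3.5,4.5,5.5,6.5,7.5}{
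   \draw (\x,\y) -- (\x,\y+0.3);
   \draw[fill=gray!40] (\x,\y+0.3) rectangle (\x+0.2,\y+0.5);
  }
 }
 \draw (4,0) -- (4,2);
 \draw[fill=gray!40] (4,2) rectangle (4.8,2.8);
 \node[right] at (8,0.08) {\footnotesize lines $00$, $10$};
 \node[right] at (8,1.08) {\footnotesize lines $01$, $11$};
 \node[right] at (4.8,2.4) {\footnotesize level $2$};
\end{tikzpicture}
\caption{A sketch of a bundle, drawn with $q=h=2$ and not to scale. Each small
child has level $1$ and is fed by two lines. The large child has level $2$ and is
fed by all four.}
\label{fig:bundle}
\end{center}
\end{figure}

\begin{lemma}\label{lem:geometry}
Let $B$ be a bundle of length $L$ whose children satisfy (\ref{eq:small}).
\begin{itemize}
\item[(i)] All windows lie in $[0,L)\times[L/2,2L)$, and windows of the same level
are disjoint. The boxes of the children are pairwise disjoint, and the wires of
$B$ meet them only in the input points of the children.
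\item[(ii)] Let $p$ be a point of a rooted set in the box of a child $C$. Then at
least $\rho(C)/4$ points of its root path lie both in the window of $C$ and in the
yard of $B$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first claim follows from (\ref{eq:digits}). The anchors of level $j$ are
distinct and congruent modulo $\rho_j$ in both coordinates, so their windows are
disjoint.

Modulo $\rho_k$, the heights in a box of level $k$ lie in
$[q\rho_{k-1},\rho_k/8)$. The heights $y(u)$ lie in $[0,q\rho_{k-1})$ by
(\ref{eq:digits}). So the horizontal parts of the lines avoid all boxes of children.
Now take a window of level $j<k$ with suffix $z$. Its heights lie in
$[y(0^jz)-\rho_j/2,\,y(0^jz)+\rho_j)$. The residue of $y(0^jz)$ modulo $\rho_k$ is
a multiple of $\rho_j$ smaller than $q\rho_{k-1}$, hence at most
$q\rho_{k-1}-\rho_j$. Thus modulo $\rho_k$ the heights in the window lie in
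$[-\rho_j/2,q\rho_{k-1})$. We conclude that
\begin{equation}\label{eq:avoid}
 \text{a window is disjoint from the boxes of all children of higher level.}
\end{equation}
It follows that the boxes of the children are disjoint, and that the box of a child
of level $k$ avoids the connectors of all other slots of level at most $k$. Its own
connectors meet it only in their last points. The connectors of higher levels and
the parts of the lines at $x=0$ have first coordinate $0$ modulo $\rho_k$. In a box
of level $k$ this residue is at least $\rho_k/2$.

(ii) Let $C$ have level $j$ and anchor $(\xi,\eta)$. Apply Proposition
\ref{prop:cross} with the lower left corner of the window as $(x_0,y_0)$. Inside the
window the root path takes every first coordinate in $[\xi-\rho_j/2,\xi)$ or every
second coordinate in $[\eta-\rho_j/2,\eta)$. Choose one point for each of these
$\rho_j/2$ values. None of them lies in the box of $C$. By (i) and
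(\ref{eq:avoid}), none lies in the box of another child of level at least $j$. For
$i<j$, the boxes of level $i$ occupy at most $4q^{i-h}\rho_i$ residues modulo
$\rho_i$ in either coordinate, and $\rho_i$ divides $\rho_j/2$. So the fraction of
chosen points that lie in such boxes is at most
$\sum_{i<h}4q^{i-h}\leq4/(q-1)<1/2$. \qed
\end{proof}

It remains to decide which slots are filled. Every bundle of level $a$ gets a
\emph{type} $\sigma=(\sigma_1,\dots,\sigma_a)\in\mathbb{N}^a$ whose \emph{reserve}
$R(\sigma)=2h-\sum_i\sigma_i$ is nonnegative. Bundles of level $h-1$ are called
\emph{final}. We set $\mu(\sigma)=2^{R(\sigma)+1}$ if $a<h-1$ and $\mu(\sigma)=1$
if $a=h-1$. A bundle of level $a$, type $\sigma$ and length $L$ has the following
children.
\begin{itemize}
\item[(A)] If $a=h-1$, the slot of level $h$ is filled with a core of size
$L/(8q)$.
\item[(B)] If $a<h-1$, all slots of level $a+1$ are filled with bundles of type
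$(\sigma_1,\dots,\sigma_a,R(\sigma))$.
\item[(C)] For every $j\leq a$ with $\sigma_j\geq1$, all slots of level $j$ are
filled with bundles of type $(\sigma_1,\dots,\sigma_{j-1},\sigma_j-1)$.
\end{itemize}
All other slots stay empty. A child bundle of level $j$ and type $\sigma'$ has the
length
\begin{equation}\label{eq:length}
 L'=\frac{g\,\rho_j}{q^{h-j}\mu(\sigma')},\qquad
 \text{where $g=1$ in case (B) and $g=2$ in case (C).}
\end{equation}
These children satisfy (\ref{eq:small}). We start with one bundle of level $0$, the
\emph{top bundle}. It has the empty type, its corner at the origin, the single input
$\{0,\dots,Z-1\}$ and the length $L_0=N^{(h+2)G+6}$. The terminal set $T$ consists
of the skeleton $F$ and the demands of all cores.

\begin{lemma}\label{lem:size}
The construction is well defined, and $T$ can be computed in time $L_0^{O(1)}$.
Every core satisfies the assumption of Lemma \ref{lem:core}. The yards and the boxes
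of the cores are pairwise disjoint, and every point of $F$ in the yard of a bundle
lies on a wire of that bundle.
\end{lemma}
\begin{proof}
Pad every type with entries $\infty$ to length $h$. Then the type of a child is
lexicographically smaller than that of its parent. Writing $\sigma$ as the binary
word $1^{\sigma_1}0\cdots1^{\sigma_a}0$, which has length less than $3h$, shows that
there are at most $G$ types. So every bundle has fewer than $G$ proper ancestors.

By induction, the inputs of a piece with $k$ proper ancestors have sizes that are
positive multiples of $3N^{G-k}$. Hence all required subintervals exist. All lengths
are powers of two. As $\mu(\sigma')\leq2^{2h+1}\leq N$, equation (\ref{eq:length})
gives $L'\geq LN^{-h-1}$. So every bundle has length at least $N^{G+h+7}$, and every
core has size at least $N^{G+5}$.

The input point of the top bundle is $0$, and all other input points lie on wires of
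the parent. Thus $F$ is rooted. The claims on boxes and yards follow from Lemma
\ref{lem:geometry} (i) by induction from the top bundle downwards. Finally, all
coordinates are less than $2L_0$ and distinct pieces have distinct corners. This
gives the running time. \qed
\end{proof}

Rule (C) is the place where paths are reused: a final bundle carries a core and
also feeds children of lower levels. To see its effect we define the \emph{module}
$M(B)$ of a bundle $B$ of level $a$. It consists of $B$ and of all bundles that can
be reached from $B$ by repeatedly passing to a child of level greater than $a$. The
types of all these bundles begin with the type of $B$. The module of the top bundle
contains all bundles. The \emph{mass} of a set of bundles is the sum of their
lengths.

\begin{lemma}\label{lem:mass}
The module of a bundle of type $\sigma$ and length $L$ has mass $\mu(\sigma)L$. The
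final bundles have at least half of the mass of all bundles.
\end{lemma}
\begin{proof}
Let $B$ have level $a$, type $\sigma$ and length $L$, and write $R=R(\sigma)$. We
use downward induction on $a$. If $a=h-1$, then $M(B)=\{B\}$.

Let $a<h-1$. The children of $B$ in $M(B)$ have level $a+1$. Assign each bundle of
$M(B)\setminus\{B\}$ to the last bundle of level $a+1$ on the way from $B$ to it,
itself included. This partitions $M(B)\setminus\{B\}$ into the modules of bundles of
types $(\sigma,i)$ with $0\leq i\leq R$. Let \emph{stage $i$} be the union of those
modules that belong to the type $(\sigma,i)$.

Stage $R$ consists of the modules of the children that $B$ has by rule (B). For
$i\geq1$, stage $i-1$ consists of the modules of the children of level $a+1$ that
the bundles of stage $i$ have by rule (C). Every bundle of stage $i$ has such
children. By the induction hypothesis, (\ref{eq:length}) and the number of slots,
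the modules of all children of level $a+1$ of one bundle together have $g$ times the
mass of that bundle. So stage $i$ has mass $2^{R-i}L$, and $M(B)$ has mass
$L+\sum_{i=0}^R2^{R-i}L=2^{R+1}L$.

In particular, stage $i$ holds the fraction $2^{-i-1}$ of the mass of $M(B)$. Let
$Y_1,Y_2,\dots$ be independent random variables that take the value
$i\in\mathbb{N}$ with probability $2^{-i-1}$. Since the type $(\sigma,i)$ has
reserve $R-i$, the same induction shows that the final bundles hold the fraction
$\Pr[Y_1+\dots+Y_{h-1-a}\leq R]$ of the mass of $M(B)$. For the top bundle we have
$R=2h$, and the sum has expectation $h-1$. Markov's inequality finishes the proof.
\qed
\end{proof}

We also need to know how labels are inherited. Let $C$ be a piece of level
$j\geq1$. Its \emph{head} $C^*$ is its nearest ancestor of level less than $j$.

\begin{lemma}\label{lem:head}
Let $C$ be a piece of level $j\geq1$ with parent $B$. Then $C^*$ has level $j-1$,
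and $J_u(B)\subseteq I_{u[j-1]}(C^*)$ for all $u\in Q^h$. If $C$ is a bundle, then
$M(C)\subseteq M(C^*)$.
\end{lemma}
\begin{proof}
All pieces after $C^*$ on the way to $C$ have level at least $j$, and the level of a
child exceeds that of its parent by at most one. This proves the first and the last
claim and shows that $B\in M(C^*)$. We prove the inclusion of labels for all bundles
in $M(C^*)$. For $C^*$ it holds by definition. Suppose that it holds for $B'$, and
let $B''$ be a child bundle in a slot of level $k\geq j$ with suffix $z$. Then
\[
 J_u(B'')\subseteq I_{u[k]}(B'')=J_{u[k]z}(B')\subseteq I_{u[j-1]}(C^*),
\]
as required. \qed
\end{proof}

\section{Main section}
\label{sec:main}

In this section we determine $\OPT(T)$ up to a small error. By Lemma
\ref{lem:core}, spoiling a vertex at a core of size $\ell$ saves at most $\ell$
there. We show that the extra points in the yards pay for all these savings.

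Fix a rooted set $X\supseteq T$. A \emph{breach} is a pair $(C,w)$ of a piece $C$ of
level $j\geq1$ and a word $w\in Q^{j-1}$ such that $w$ is not spoiled at $C^*$, but
$wd$ is spoiled at $C$ for some digit $d\in Q$. The windows of different levels
overlap, so one path could seem to serve many breaches. The next lemma uses its
label to rule this out.

\begin{lemma}\label{lem:pay}
The yards contain at least $\sum_{(C,w)}\rho(C)/4$ extra points, where the sum is
taken over all breaches.
\end{lemma}
\begin{proof}
Let $(C,w)$ be a breach, where $C$ fills a slot of level $j$ with suffix $z$ in the
bundle $B$. There is a point $p\in X$ in the box of $C$ whose label meets
$I_{wd}(C)=J_{wdz}(B)$ and $I_{w'}(C)=J_{w'z}(B)$ for some digit $d$ and some
$w'\in Q^j\setminus\{wd\}$. By Lemma \ref{lem:geometry} (ii), at least $\rho(C)/4$
points of the root path of $p$ lie in the window of $C$ and in the yard of $B$. We
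assign these points to the breach.

Let $p'$ be one of them, and set
\[
 U=\{u\in Q^h:\ K(p')\cap J_u(B)\neq\emptyset\}.
\]
As $K(p')\supseteq K(p)$, the set $U$ contains $wdz$ and $w'z$. Away from the lower
left corner of the box of $B$, every point on a wire of $B$ has one of the disjoint
intervals $J_u(B)$ as its label. This corner lies in no window. So $p'$ is not on a
wire of $B$, and by Lemma \ref{lem:size} it is extra.

It remains to show that $p'$ determines the breach. By Lemma \ref{lem:head}, the
label $K(p')$ meets $I_{u[j-1]}(C^*)$ for every $u\in U$. In particular it meets
$I_w(C^*)$. The point $p'$ lies in the box of $C^*$, and $w$ is not spoiled at
$C^*$. Hence $u[j-1]=w$ for all $u\in U$. On the other hand, $wdz$ and $w'z$ differ
within their first $j$ digits. So $w$ is the longest common prefix of the words in
$U$.

Now the position of $p'$ determines $B$, because yards are disjoint. The label of
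$p'$ then determines $U$, and with it $w$ and $j$. Finally the position determines
$C$, because the windows of level $j$ in $B$ are disjoint. \qed
\end{proof}

For a core $C$ let $\ell(C)$ be its size and $k(C)$ the number of vertices spoiled
at $C$.

\begin{lemma}\label{lem:charge}
We have
$\sum_{C\text{ core}}\ell(C)k(C)\leq\sum_{(C,w)\text{ breach}}\rho(C)/4$.
\end{lemma}
\begin{proof}
Let the vertex $v$ be spoiled at the core $C_h$, and define $C_{j-1}=C_j^*$ for
$j=h,\dots,1$. Then $C_j$ has level $j$, and $C_{h-1}$ is the parent of $C_h$. Let
$j$ be minimal such that $v[j]$ is spoiled at $C_j$. The top bundle $C_0$ has only
one input, so $j\geq1$ and $(C_j,v[j-1])$ is a breach. We charge the amount
$\ell(C_h)$ to it.

Consider a breach $(C,w)$, where $C$ has level $j$. Only the $q^{h-j+1}$ vertices
with prefix $w$ can charge it. If $j=h$, they can do so only for the core $C$
itself, and the total charge is at most $q\,\ell(C)=\rho(C)/8$. If $j<h$, then by
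Lemma \ref{lem:head} they can do so only for cores whose parent lies in $M(C)$. By
Lemma \ref{lem:mass} and (\ref{eq:length}), the mass of $M(C)$ is at most
$2q^{j-h}\rho(C)$. By rule (A) the total charge is at most
\[
 q^{h-j+1}\cdot\frac{2q^{j-h}\rho(C)}{8q}=\frac{\rho(C)}{4}.
\]
Summing over all breaches proves the lemma. \qed
\end{proof}

We can now state the result of this section. Let $f=|F|-1$, and let $\Lambda$ be the
sum of the sizes of all cores.

\begin{theorem}\label{thm:opt}
The instance $T$ satisfies $f\leq96qN\Lambda$ and
\begin{equation}\label{eq:opt}
 f+\Lambda(m+\tau)\ \leq\ \OPT(T)\ \leq\ f+\Lambda(m+\tau+1).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:lattice}, $\OPT(T)-f$ is the minimum number of extra points of a
rooted set $X\supseteq T$. Applying Lemma \ref{lem:core} (i) to every core gives the
upper bound. For any such $X$, the boxes of the cores contain at least
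$\Lambda(m+\tau)-\sum_C\ell(C)k(C)$ extra points by Lemma \ref{lem:core} (ii). The
yards contain at least $\sum_C\ell(C)k(C)$ further extra points by Lemmas
\ref{lem:pay} and \ref{lem:charge}. This gives the lower bound.

The number $f$ is at most the total length of all wires. In a bundle of length $L$,
each of the $N$ lines has length at most $Z+3L\leq4L$. For each level $j$, a line has
at most $L/\rho_j$ connectors, each of length at most $q\rho_j/N$. All its connectors
together have length at most $hqL/N\leq L$. The wires of a core of size
$\ell=L/(8q)$ have total length at most $2N\ell+2m(Z+3\ell)\leq14N\ell\leq NL$. So
$f$ is at most $6N$ times the mass of all bundles. The final bundles have mass
$8q\Lambda$, and by Lemma \ref{lem:mass} all bundles have mass at most $16q\Lambda$.
\qed
\end{proof}

\section{A subexponential reduction}
\label{sec:reduction}

By Theorem \ref{thm:opt}, a difference of $\delta N$ in $\tau$ changes the optimum
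by a fraction of order $\delta/q$, which does not depend on $h$. We combine this
with the following consequence of the PCP theorem \cite{ALMSS}.

\begin{proposition}[\cite{AK,BK}]\label{prop:vc}
There are a constant $\delta>0$ and a polynomial time algorithm that maps every
3-CNF formula to a graph $H$ of maximum degree at most $3$ and an integer
$k\leq|V(H)|$ with the following property. If the formula is satisfiable, then $H$
has a vertex cover of size at most $k$. Otherwise every vertex cover of $H$ has size
at least $k+\delta|V(H)|$.
\end{proposition}

This leads to our main result. In the rest of the paper, constants hidden in
$O(\cdot)$ may depend on $\varepsilon$.

\begin{theorem}\label{thm:main}
There are constants $\varepsilon_0,c_0>0$ such that the following holds for every
fixed $\varepsilon\in(0,\varepsilon_0]$. Given a 3-CNF formula with $s$ clauses, one
can compute in time
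\[
 2^{O(s^{c_0/\log(1/\varepsilon)})}
\]
an instance $T\subseteq\mathbb{N}^4$ of the rectilinear Steiner arborescence problem
and an integer $b$ such that $\OPT(T)\leq b$ if the formula is satisfiable and
$\OPT(T)>(1+\varepsilon)b$ otherwise.
\end{theorem}
\begin{proof}
Let $q$ be the largest power of two with $200q^2\varepsilon\leq\delta$. If
$\varepsilon_0$ is small enough, then $q\geq64$ and
$\log q\geq\frac13\log(1/\varepsilon)$. Compute $H$ and $k$ by Proposition
\ref{prop:vc}, and let $\nu=|V(H)|$. Taking a constant number of disjoint copies of
$H$ and multiplying $k$ accordingly, we may assume $\nu>\max\{q,2/\delta\}$. We have
$\nu=O(s^{c_1})$ for an absolute constant $c_1$.

Let $h$ be minimal with $N=q^h\geq\nu$. Then $h\geq2$ and $N\leq q\nu$. Add isolated
vertices until $H$ has $N$ vertices, construct $T$, and set
\[
 b=f+\Lambda(m+k+1)\leq100qN\Lambda .
\]
If the formula is satisfiable, then $\OPT(T)\leq b$ by Theorem \ref{thm:opt}.
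Otherwise the same theorem gives
\[
 \OPT(T)-b\ \geq\ \Lambda(\delta\nu-1)\ >\ \Lambda\delta\nu/2
 \ \geq\ 100\,\varepsilon q^2\nu\Lambda\ \geq\ \varepsilon b .
\]
By Lemma \ref{lem:size} the construction takes time $L_0^{O(1)}$, and
\[
 \log L_0=O(h^28^h)=O(16^h)=O\bigl(N^{4/\log q}\bigr)
 =O\bigl(s^{12c_1/\log(1/\varepsilon)}\bigr).
\]
So we can take $c_0=12c_1$. \qed
\end{proof}

ETH states that for some $\gamma>0$ satisfiability of 3-CNF formulas with $v$
variables cannot be decided in time $O(2^{\gamma v})$. By the sparsification lemma
\cite{IPZ}, it then cannot be decided in time $2^{o(s)}$ for formulas with $s$
clauses.

\begin{corollary}\label{cor:main}
Fix $D\geq4$. The following statements hold for the rectilinear Steiner arborescence
problem in dimension $D$, and hence for the rectilinear Steiner tree problem with
length restrictions in dimension $D$.
\begin{itemize}
\item[(i)] Unless $\NP\subseteq\SUBEXP$, there is no PTAS. Under the same assumption
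there is no approximation scheme with running time $2^{O((\log n)^a)}$ for an
exponent $a$ independent of $\varepsilon$.
\item[(ii)] Assume ETH. There is a constant $c>0$ such that, for every sufficiently
small fixed $\varepsilon>0$, no algorithm achieves the ratio $1+\varepsilon$ in time
$2^{O((\log n)^{c\log(1/\varepsilon)})}$. In particular, some fixed ratio greater
than $1$ cannot be achieved in polynomial time.
\end{itemize}
\end{corollary}
\begin{proof}
Appending zero coordinates to the terminals does not change the optimum, so it
suffices to treat $D=4$. An algorithm with ratio $1+\varepsilon$ distinguishes the
two cases of Theorem \ref{thm:main}, on instances with
$\log n=O(s^{c_0/\log(1/\varepsilon)})$.

For (i) we may assume $a\geq1$. The scheme decides satisfiability in time
$2^{O(s^{ac_0/\log(1/\varepsilon)})}$. The exponent of $s$ tends to $0$ with
$\varepsilon$, and every problem in NP reduces to 3-CNF satisfiability in polynomial
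time. Hence $\NP\subseteq\SUBEXP$.

For (ii) let $c=1/(2c_0)$, and let $\varepsilon\leq\varepsilon_0$ satisfy
$c\log(1/\varepsilon)\geq1$. Then the reduction and the algorithm both run in time
$2^{O(\sqrt s)}$, which contradicts ETH. \qed
\end{proof}

\begin{remark}
The proof applies equally to algorithms that only estimate the optimal length. The
reduction is not polynomial, so it does not show APX-hardness. It uses two
coordinates for positions and two for labels, and it makes no statement about
dimensions $D\leq3$. Nor does it cover the case in which all terminals have the same
length restriction.
\end{remark}

\end{document}
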